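# A short proof of the sparsity bounds for SVMs with the $\epsilon$-insensitive loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Steinwart and Christmann's finite-sample bounds on the number of support vectors of the $\epsilon$-insensitive support vector machine (SVM), with better constants. Exchanging one sample for an independent copy shows that the even moments of the distance between the empirical and the population solution are at most those of a Gaussian. This replaces both the general representer theorem and the Hilbert space concentration inequality of the original proof. We then turn to their bounds for vanishing regularization. We prove the lower bound in full, show that the upper bound is false as stated, and prove a corrected version.

## 1 Introduction

Let $H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $X$, let $\epsilon\ge0$, and put $L(y,t):=\max\{0,|y-t|-\epsilon\}$. For $\lambda>0$ and a training set $D=(z_1,\dots,z_n)$ with $z_i=(x_i,y_i)\in X\times\mathbb R$, the $\epsilon$-insensitive SVM [13] returns the function $f_{D,\lambda}\in H$ that minimizes
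$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)).\tag{1}$$
Its support vectors are defined through the usual dual description [4]:
$$f_{D,\lambda}=\sum_{i=1}^n\beta_i^*k(x_i,\cdot),\tag{2}$$
where $\beta^*$ is any maximizer of
$$\sum_{i}y_i\beta_i-\epsilon\sum_{i}|\beta_i|-\frac12\sum_{i,j}\beta_i\beta_jk(x_i,x_j)\quad\text{over }[-C,C]^n,\qquad C:=\frac1{2\lambda n}.\tag{3}$$
We put $SV:=\{i:\beta_i^*\ne0\}$.

Following work on classification [10], Steinwart and Christmann [12, Theorem 2.1] showed that $\#SV/n$ is essentially the probability of falling outside the $\epsilon$-tube around the population solution $f_{P,\lambda}$. Their other sparsity bounds are all derived from this theorem. Its difficulty lies in an exponential tail bound for $\|f_{D,\lambda}-f_{P,\lambda}\|_H$, for which they import two results. One is a consequence of the general representer theorem [11, Corollary 5.10], which rests on subdifferential calculus for integral functionals. The other is an exponential inequality for Hilbert space valued sums [14].

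The stability literature offers other routes to such a tail bound. One can combine the stability estimate of [1] with the bound in expectation of [9] and McDiarmid's inequality [7]; see [5] for a related approach. One can also use the much deeper excess risk bound of [8]. Each of these routes needs a concentration theorem beyond sums of independent real variables.

Our aim is to remove that ingredient. We insert a weight into the exchange of samples that gives the bound in expectation in [9], and the same computation then bounds all even moments. Weighting an exchange by a power is an idea from Stein's method of exchangeable pairs, as developed by Chatterjee [2]. The final step, from the tail bound to the count of support vectors, follows [12]. We also revisit the second main result, [12, Theorem 2.4], whose upper bound needs a correction.

## 2 Main results

Throughout, $P$ is a probability measure on $X\times\mathbb R$, and $H$ is a separable RKHS whose kernel is measurable with $\|k\|_\infty\le1$. We identify $D$ with its empirical measure and write $L\circ f(x,y):=L(y,f(x))$. For a probability measure $Q$ on $X\times\mathbb R$, let
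$$J_Q(f):=\lambda\|f\|_H^2+\mathbb E_Q(L\circ f-L\circ0),\qquad f\in H.\tag{4}$$
Subtracting $L\circ0$, as in [3], makes the integrand bounded, and it does not affect the minimizer when $\mathbb E_QL\circ0<\infty$. The functional $J_Q$ is continuous, strictly convex, and at least $\lambda\|f\|_H^2-\|f\|_H$. It therefore has a unique minimizer $f_{Q,\lambda}$, and $J_Q(0)=0$ gives $\|f_{Q,\lambda}\|_H\le1/\lambda$. For $\delta\ge0$ we put
$$A^\delta_{\rm low}:=\{(x,y):|y-f_{P,\lambda}(x)|>\epsilon+\delta\},\qquad A^\delta_{\rm up}:=\{(x,y):|y-f_{P,\lambda}(x)|\ge\epsilon-\delta\}.$$
A statement about $SV$ holds "with probability at least $q$" if it holds for all maximizers of (3) on a measurable set of training sets of $P^n$-measure at least $q$.

**Theorem 2.1** *For all $n\ge1$ and $\lambda,\delta,\rho>0$, each of the inequalities*
$$\frac{\#SV}n>P(A^\delta_{\rm low})-\rho,\qquad\qquad\frac{\#SV}n<P(A^\delta_{\rm up})+\rho$$
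*holds with probability at least $1-2e^{-\delta^2\lambda^2n}-e^{-2\rho^2n}$.*

This contains [12, Theorem 2.1], which assumes $\delta\lambda\le4$ and has $3e^{-\delta^2\lambda^2n/16}$ in place of $2e^{-\delta^2\lambda^2n}$. Letting $n\to\infty$ and then $\delta\searrow0$ recovers the asymptotic statement for fixed $\lambda$, [12, Corollary 2.2].

To treat $\lambda\to0$, write $\mathcal R(f):=\mathbb E_PL\circ f$ and assume $\mathcal R(0)<\infty$. For $P_X$-almost all $x$, the inner risk $\mathcal C_x(t):=\int L(y,t)\,dP(y|x)$ is then finite and convex, and it tends to infinity with $|t|$. Its minimizers thus form a compact interval $[a(x),b(x)]$. We define
$$w(x,y):=\max_{t\in[a(x),b(x)]}|y-t|,\qquad p_{\rm low}:=P(w>\epsilon),\qquad p_{\rm up}:=P(w\ge\epsilon).$$

**Theorem 2.2** *Suppose that $\mathcal R(0)<\infty$ and that $H$ is dense in $L_1(P_X)$. For every $\rho>0$ there are $\delta_\rho,\lambda_\rho>0$ such that, whenever $0<\lambda\le\lambda_\rho$ and $n\ge1$,*
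$$p_{\rm low}-\rho\le\frac{\#SV}n\le p_{\rm up}+\rho$$
*with probability at least $1-6e^{-\delta_\rho^2\lambda^2n}$.*

In particular, if the conditional distributions have no atoms, then $p_{\rm low}=p_{\rm up}$, and $\#SV/n$ converges in probability to this number when $\lambda_n\to0$ and $\lambda_n^2n\to\infty$.

For comparison with [12], let $t^*_\lambda(x)$ be the point of $[a(x),b(x)]$ nearest to $f_{P,\lambda}(x)$, and put
$$M_{\rm low}:=\{(x,y):|y-t_\lambda^*(x)|>\epsilon\},\qquad M_{\rm up}:=\{(x,y):|y-t^*_\lambda(x)|\ge\epsilon\}.$$
The statement of [12, Theorem 2.4] is that of Theorem 2.2 with $P(M_{\rm low})$, $P(M_{\rm up})$ and $8$ in place of $p_{\rm low}$, $p_{\rm up}$ and $6$.

**Lemma 2.3** *Suppose that $\mathcal R(0)<\infty$, and let $N:=\{(x,y):a(x)<b(x),\ w(x,y)=\epsilon\}$. For all $\lambda>0$,*
$$P(M_{\rm low})\le p_{\rm low}\qquad\text{and}\qquad p_{\rm up}\le P(M_{\rm up})+P(N).$$

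So Theorem 2.2 always implies the lower bound of [12, Theorem 2.4]. It implies the upper bound when $P(N)=0$. This holds if the conditional distributions have no atoms or the inner risks have unique minimizers, which covers the applications in [12]. In general, the term $P(N)$ cannot be dropped.

**Proposition 2.4** *For $\epsilon=1$ there are $P$ and $H$ satisfying the assumptions of Theorem 2.2 such that $P(M_{\rm up})=3/8$ for all $\lambda>0$, whereas for $\lambda_n=n^{-1/3}$ we have $\#SV/n>7/16$ with probability at least $1/2-o(1)$.*

Since $\lambda_n\to0$ and $\lambda_n^2n\to\infty$, the upper bounds of [12, Theorem 2.4 and Corollary 2.5] fail here for $\rho=1/16$. The proof in [12] takes a limit $\delta\searrow0$ for fixed $\lambda$, but needs this limit to be uniform in $\lambda$.

## 3 Proofs

We abbreviate $f_Q:=f_{Q,\lambda}$ and $\|\cdot\|:=\|\cdot\|_H$. Since $\|k\|_\infty\le1$, all $f,g\in H$ satisfy
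$$|L\circ f-L\circ g|\le\|f-g\|_\infty\le\|f-g\|.\tag{5}$$
The only concentration result we quote is the scalar Hoeffding inequality [6]: if a measurable $\psi$ takes values in an interval of length $\ell$, then for $\rho>0$,
$$P^n(\mathbb E_D\psi\le\mathbb E_P\psi-\rho)\le e^{-2\rho^2n/\ell^2}.\tag{6}$$
We start with two known deterministic facts, compare [12, Lemma 3.1] and [1], and prove both directly.

**Lemma 3.1** *Let $r_i:=y_i-f_D(x_i)$. If $\beta_i^*=0$, then $|r_i|\le\epsilon$. Otherwise $\operatorname{sign}(\beta_i^*)\,r_i\ge\epsilon$.*

***Proof:*** Adding $s$ to $\beta_i^*$ changes the objective in (3) by $sr_i-\epsilon(|\beta_i^*+s|-|\beta_i^*|)+O(s^2)$, and no feasible change is positive. If $\beta^*_i=0$, take small $s$ of either sign. Otherwise take a small step towards $0$. ∎

**Lemma 3.2** *For all probability measures $Q,Q'$ on $X\times\mathbb R$,*
$$2\lambda\|f_{Q'}-f_Q\|^2\le(\mathbb E_Q-\mathbb E_{Q'})(L\circ f_{Q'}-L\circ f_Q).$$

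***Proof:*** For $f\in H$ and $s\in(0,1)$, expanding the squared norm and using the convexity of $L$ gives
$$0\le J_Q\big((1-s)f_Q+sf\big)-J_Q(f_Q)\le s\big(J_Q(f)-J_Q(f_Q)\big)-\lambda s(1-s)\|f-f_Q\|^2.$$
Dividing by $s$ and letting $s\to0$, we get
$$\lambda\|f-f_Q\|^2\le J_Q(f)-J_Q(f_Q).\tag{7}$$
Take $f=f_{Q'}$ and add the same inequality with $Q$ and $Q'$ interchanged. ∎

Inequality (7) also shows that $f_D$ depends measurably on $D$. Indeed, $f_D$ is the limit, as $j\to\infty$, of the first element of a fixed dense sequence in $H$ that minimizes $J_D$ up to $1/j$. The next result is the core of the argument.

**Theorem 3.3** *Let $\Delta_D:=\|f_D-f_P\|$ with $D\sim P^n$, and let $\sigma^2:=1/(2\lambda^2n)$. For all integers $p\ge0$,*
$$\mathbb E\Delta_D^{p+2}\le(p+1)\,\sigma^2\,\mathbb E\Delta_D^p.\tag{8}$$
*Consequently, $P^n(\Delta_D\ge\delta)\le2e^{-\delta^2\lambda^2n}$ for all $\delta>0$.*

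***Proof:*** All expectations below are finite, because $\Delta_D\le2/\lambda$. Let $z\sim P$ be independent of $D$, and let $D^i$ be $D$ with $z_i$ replaced by $z$. Lemma 3.2 and (5) give $2\lambda\|f_D-f_{D^i}\|^2\le\frac2n\|f_D-f_{D^i}\|$, that is, $\|f_D-f_{D^i}\|\le1/(\lambda n)$. Now consider
$$F(D,z):=\Delta_D^p\cdot(L\circ f_D-L\circ f_P)(z).$$
This is a product of $p+1$ factors. Each has absolute value at most $\Delta_D$, and each changes by at most $1/(\lambda n)$ when $D$ becomes $D^i$. Changing them one at a time yields
$$\mathbb E\big[F(D,z)-F(D^i,z)\big]\le\frac1{\lambda n}\sum_{j=0}^p\mathbb E\big[\Delta_D^j\Delta_{D^i}^{p-j}\big]\le\frac{p+1}{\lambda n}\,\mathbb E\Delta_D^p,$$
where we used Hölder's inequality and the fact that $D^i$ has the law of $D$.

Next, take Lemma 3.2 with $Q=P$ and $Q'=D$, multiply by $\Delta_D^p$, and integrate. Since $(D,z_i)$ has the law of $(D^i,z)$, we obtain
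$$2\lambda\,\mathbb E\Delta_D^{p+2}\le\frac1n\sum_{i=1}^n\mathbb E\big[F(D,z)-F(D,z_i)\big]=\frac1n\sum_{i=1}^n\mathbb E\big[F(D,z)-F(D^i,z)\big].$$
The last two displays prove (8).

The even moments of the normal law $\mathcal N(0,\sigma^2)$ satisfy (8) with equality, so they dominate those of $\Delta_D$. Summing the power series gives $\mathbb E\cosh(s\Delta_D)\le e^{s^2\sigma^2/2}$. By Markov's inequality, $P^n(\Delta_D\ge\delta)\le2e^{s^2\sigma^2/2-s\delta}$ for $s>0$, and we take $s=\delta/\sigma^2$. ∎

***Proof of Theorem 2.1:*** If $\Delta_D<\delta$, then (5) and Lemma 3.1 give
$$z_i\in A^\delta_{\rm low}\ \Rightarrow\ |r_i|>\epsilon\ \Rightarrow\ i\in SV\ \Rightarrow\ |r_i|\ge\epsilon\ \Rightarrow\ z_i\in A_{\rm up}^\delta.$$
By Theorem 3.3, we thus have $D(A^\delta_{\rm low})\le\#SV/n\le D(A^\delta_{\rm up})$ with probability at least $1-2e^{-\delta^2\lambda^2n}$. Now apply (6) to $\mathbf 1_{A_{\rm low}^\delta}$ and to $-\mathbf 1_{A^\delta_{\rm up}}$, respectively. ∎

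This completes the proof of the finite-sample theorem. The remaining proofs concern $\lambda\to0$ and use two observations.

The first is the classical fact that samples which are not support vectors can be deleted [13]. If $SV\subset S\subset\{1,\dots,n\}$, then $(\beta_i^*)_{i\in S}$ solves (3) for the subsample $S$ with the same $C$. Hence
$$f_D\ \text{ minimizes }\ \lambda\|f\|^2+\frac1n\sum_{i\in S}L\circ f(z_i).\tag{9}$$

The second concerns the midpoint $m:=(a+b)/2$. The function $a$ is measurable, since $a(x)\le t$ holds exactly when $\mathcal C_x(t)\le\mathcal C_x(t+q)$ for all rational $q>0$. The same holds for $b$ by symmetry. Each of $a$, $b$ and $m$ minimizes $\mathcal R$ over all measurable functions, so their risks are equal and finite. Convexity gives $2L\circ m\le L\circ a+L\circ b$, and therefore
$$2L\circ m=L\circ a+L\circ b\qquad P\text{-almost surely}.\tag{10}$$
In particular, $P(L\circ m>0)=p_{\rm low}$. Also $m\in L_1(P_X)$, because $|m(x)|\le2\epsilon+L(y,0)+L(y,m(x))$.

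***Proof of Theorem 2.2:*** We begin with the upper bound. Every $g\in H$ satisfies
$$\mathcal R(f_P)\le\lambda\|g\|^2+\mathcal R(g)\le\lambda\|g\|^2+\mathcal R(m)+\|g-m\|_{L_1(P_X)},$$
so density gives $\mathcal R(f_P)\to\mathcal R(m)$ as $\lambda\to0$. Fix $\delta>0$ with $P(w\ge\epsilon-2\delta)\le p_{\rm up}+\rho/3$, and let $B_\lambda:=\{x:f_P(x)\notin[a(x)-\delta,b(x)+\delta]\}$. On $B_\lambda$, convexity gives
$$\mathcal C_x(f_P(x))-\mathcal C_x(m(x))\ge\kappa(x):=\min\{\mathcal C_x(a(x)-\delta),\mathcal C_x(b(x)+\delta)\}-\mathcal C_x(m(x)).$$
Thus $P_X(B_\lambda)\le P_X(\kappa\le s)+(\mathcal R(f_P)-\mathcal R(m))/s$ for every $s>0$. As $\kappa>0$ almost surely, it follows that $P_X(B_\lambda)\to0$.

For $x\notin B_\lambda$ we have $|y-f_P(x)|\le w(x,y)+\delta$. Hence $P(A^\delta_{\rm up})\le p_{\rm up}+2\rho/3$ for all small $\lambda$. By Theorem 2.1, the upper bound then fails with probability at most $2e^{-\delta^2\lambda^2n}+e^{-2\rho^2n/9}$.

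For the lower bound, dominated convergence provides a $\gamma\in(0,1]$ with
$$\mathbb E_P\min\{\gamma,L\circ m\}\ge\gamma(p_{\rm low}-\rho/2).$$
Put $\eta:=\gamma\rho/8$ and choose $g\in H$ with $\|g-m\|_{L_1(P_X)}\le\eta$. Let $\lambda$ be so small that $\lambda\|g\|^2\le\eta$ and $\gamma+\|g\|\le1/\lambda$. By Lemma 3.1, $L\circ f_D(z_i)=0$ for $i\notin SV$. So (9) with $S=SV$ yields
$$\mathbb E_DL\circ f_D\le\eta+\frac1n\sum_{i\in SV}L\circ g(z_i)\le\eta+\gamma\,\frac{\#SV}n+\mathbb E_D(L\circ g-\gamma)_+.$$
With $\psi:=L\circ f_P-(L\circ g-\gamma)_+$, this and (5) give $\gamma\,\#SV/n\ge\mathbb E_D\psi-\Delta_D-\eta$. Moreover, $|\psi|\le\|f_P-g\|+\gamma\le2/\lambda$ and
$$\mathbb E_P\psi\ge\mathcal R(m)-\mathbb E_P(L\circ m-\gamma)_+-\eta=\mathbb E_P\min\{\gamma,L\circ m\}-\eta.$$
By Theorem 3.3 and (6), we have $\Delta_D<\eta$ and $\mathbb E_D\psi>\mathbb E_P\psi-\eta$ outside an event of probability at most $2e^{-\eta^2\lambda^2n}+e^{-\eta^2\lambda^2n/8}$. In that case
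$$\gamma\,\frac{\#SV}n\ge\gamma(p_{\rm low}-\rho/2)-4\eta=\gamma(p_{\rm low}-\rho).$$
The theorem follows with $\delta_\rho:=\min\{\delta,\eta/3\}$ and a sufficiently small $\lambda_\rho\le1$. ∎

***Proof of Lemma 2.3:*** The first inequality follows from $|y-t_\lambda^*(x)|\le w(x,y)$. For the second, take a point $(x,y)$ at which (10) holds and $w(x,y)\ge\epsilon>|y-t^*_\lambda(x)|$. Then $a(x)<b(x)$. By (10), the convex function $L(y,\cdot)$ is affine on $[a(x),b(x)]$. It vanishes near $t^*_\lambda(x)$, and hence on the whole interval. So $w(x,y)\le\epsilon$, and $(x,y)\in N$. ∎

***Proof of Proposition 2.4:*** Let $X$ consist of $I:=[0,1]$ and two further points $u,v$. Let $P_X$ spread mass $1/2$ uniformly on $I$ and give mass $1/4$ to each of $u$ and $v$. The label is $0$ on $I$, uniform on $[-1,3]$ at $u$, and uniform on $\{-2,2\}$ at $v$. With $\varphi_u:=\mathbf 1_{I\cup\{u\}}$ and $\varphi_v:=\mathbf 1_{I\cup\{v\}}$, define
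$$3k(x,x'):=\varphi_u(x)\varphi_u(x')+\varphi_v(x)\varphi_v(x')+k_0(x,x'),$$
where $k_0(x,x'):=e^{-|x-x'|}$ on $I\times I$ and $k_0:=0$ elsewhere. The RKHS $G$ of $k_0$ is the Sobolev space $W^{1,2}(I)$ with an equivalent norm, extended by zero. So $H$ consists of the functions $f=s\varphi_u+t\varphi_v+g$ with $g\in G$, and $\|f\|^2=3(s^2+t^2+\|g\|_G^2)$. The assumptions of Theorem 2.2 are satisfied.

*The population solution.* Up to a constant, $J_P(f)$ equals
$$\Big(3\lambda s^2+\tfrac14\mathcal C_u(s)\Big)+\Big(3\lambda t^2+\tfrac14\mathcal C_v(t)\Big)+\Big(3\lambda\|g\|_G^2+\tfrac12\int_IL(0,f(x))\,dx\Big).$$
Here $\mathcal C_u'(s)=(s-1)/2$ on $(0,2)$, and $\mathcal C_v$ is minimal exactly on $[-1,1]$. The choice $s=1/(1+48\lambda)$, $t=0$, $g=0$ minimizes all three brackets. Hence $t_\lambda^*\in(0,1)$ on $I$, $t_\lambda^*(u)=1$ and $t^*_\lambda(v)=0$. This gives $P(M_{\rm up})=0+\frac18+\frac14=\frac38$.

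*If one sample in $I$ is a support vector, then all are.* Almost surely the samples in $I$ are distinct. On $I$, the function $f_D$ differs by a constant from
$$h(x):=\frac13\sum_{i:\,x_i\in I}\beta_i^*e^{-|x-x_i|},\qquad x\in\mathbb R.$$
The derivative $h'$ jumps by $-2\beta_i^*/3$ at $x_i$, and $h''=h$ away from the support vectors. If some coefficient is nonzero, then $h\not\equiv0$. Suppose that $h$ takes a negative value; the other case is symmetric.

Since $h$ vanishes at infinity, it attains a negative minimum. At a minimizer, neither $h''=h<0$ nor a downward jump of $h'$ is possible. So every minimizer is a sample $x_j$ with $\beta^*_j<0$, and there $f_D(x_j)\ge1$ by Lemma 3.1. A sample $x_i\in I$ with $\beta_i^*=0$ would thus have $f_D(x_i)>f_D(x_j)\ge1$, contrary to Lemma 3.1.

*With probability at least $1/2-o(1)$, some sample in $I$ is a support vector.* Let $\lambda=n^{-1/3}$ and $\tau:=n^{-1/4}$, and consider the convex functions
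$$U(s):=3\lambda s^2+\frac1n\sum_{i:\,x_i=u}L(y_i,s),\qquad V(t):=3\lambda t^2+\frac1n\sum_{i:\,x_i=v}L(y_i,t).$$
The derivative $U'(1-\tau)$ exists almost surely, with mean $6\lambda(1-\tau)-\tau/8$ and variance at most $1/n$. It is therefore negative with probability tending to $1$. For $n\ge2$ we have
$$V'(\tau)=6\lambda\tau-\frac1n\sum_{i:\,x_i=v}\operatorname{sign}y_i.$$
Since $\lambda\tau=o(n^{-1/2})$, the central limit theorem shows that this is negative with probability tending to $1/2$. So, with probability tending to $1/2$, both derivatives are negative and more than $7n/16$ samples lie in $I$.

On this event, suppose that no sample in $I$ is a support vector. By (9), $f_D$ minimizes $U(s)+V(t)+3\lambda\|g\|_G^2$, whence $s>1-\tau$, $t>\tau$ and $g=0$. Then $f_D=s+t>1$ on $I$, which contradicts Lemma 3.1. Hence one sample in $I$ is a support vector, so all of them are, and $\#SV/n>7/16$. ∎
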